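\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,amsthm,cite}

\newcommand{\w}{\bm{w}}
\newcommand{\we}{\widetilde{\w}}
\newcommand{\g}{\bm{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqdef}{\:\overset{\Delta}{=}\:}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Li}{\mathcal{L}_i}
\newcommand{\B}[2]{\mathcal{B}_{#1,i,#2}}
\newcommand{\tran}{{\sf T}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Federated Learning\\ under Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated averaging with importance sampling, the server draws agents with unequal probabilities, and each chosen agent does the same with its data. Rizk, Vlaski and Sayed showed that the mean-square-error of this method decays exponentially to a level proportional to the step-size. We give a short and self-contained proof of their theorem. Each agent is compared with a point that moves along a straight line and reaches the global minimizer at the last local step. The usual one-step estimate for stochastic gradient descent, followed by Jensen's inequality at the server, then gives the result. Neither the drift of the local models nor the variance of the aggregated gradient has to be estimated. The final bound has explicit constants, omits two terms of the original one, and holds under fewer assumptions.
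\end{abstract}

\noindent\textbf{Index Terms:} federated learning, importance sampling, local SGD, mean-square-error convergence, heterogeneous agents

\section{Introduction and Related Material}

In federated learning \cite{mcmahan}, a server trains one model on data held by $K$ agents. Agent $k$ owns the samples $x_{k,1},\ldots,x_{k,N_k}$ and a loss $Q_k$, and the model being sought is
\begin{equation}\label{eq:prob}
w^o \eqdef \argmin_{w\in\mathbb{R}^M} \frac1K\sum_{k=1}^K P_k(w),
\qquad
P_k(w)\eqdef\frac1{N_k}\sum_{n=1}^{N_k}Q_k(w;x_{k,n}).
\end{equation}
Rizk, Vlaski and Sayed \cite{RVS} proposed the ISFedAvg algorithm, which samples both agents and data non-uniformly. Their main result \cite[Theorem 3]{RVS} concerns the error $\we_i=w^o-\w_i$ of the server model. It states that, when the step-size $\mu$ is small enough,
\begin{equation}\label{eq:target}
\E\|\we_i\|^2\le O(\lambda^i)+O(\mu)\left(\sigma_s^2+\xi^2\right)+O(\mu^3)\sigma_q^2,
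\qquad \lambda=1-O(\mu)+O(\mu^2)\in[0,1).
\end{equation}
Here $\sigma_s^2$ and $\sigma_q^2$ are noise levels, recalled in Section \ref{sec:cond}, and $\xi$ bounds the distance from $w^o$ to the minimizer of each $P_k$. The $O(\cdot)$ terms hide parameters of the problem, such as the data sizes, the epoch sizes and the probabilities.

The difficulty in proving \eqref{eq:target} is that an agent takes several steps on its own risk before reporting back, so its update is biased. Earlier proofs for methods of this kind mostly handle the bias in one of two ways. The first is to bound the \textit{drift} of the local models away from the server model. The proofs omitted from \cite{RVS} are given along these lines in \cite{RVSlong}, with a last term of order $\mu^2$. That argument combines five lemmas, on the gradient noise, a centralized recursion, the local gradient noise, the local recursions and the incremental noise. The analysis in \cite{scaffold} combines a one-round inequality, a bound on the second moment of the aggregated update and a drift lemma. This pattern is adapted to other sampling schemes in \cite{chen,fedshuffle,nastya}, and it remains in use in recent work \cite{abc}.

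The second way, which is the closest to ours, is to measure the error from a moving \textit{reference path} built from the gradients at $w^o$. This device, and the one-step estimate that goes with it, are due to Mishchenko, Khaled and Richt\'arik \cite{rr}, who used them to study random reshuffling. They were carried over to federated learning with full participation in \cite{fedrr}, and with every agent taking part once per cycle in \cite{rrcli}. In these works the path starts at $w^o$. It returns there because all the agents are eventually counted and their gradients cancel. When agents are drawn afresh at every iteration, this return no longer takes place.

Our observation is that the path should be made to \textit{end} at $w^o$. The starting point then depends on the agent, but the finishing point does not, so the server step reduces to Jensen's inequality whichever agents are drawn. The offsets at the start cancel to first order in expectation. A starting point of the same form appears in the analysis of the stochastic proximal point method \cite{khaledjin,sppm}, where a proximal step of size $t$ on $P_k$ maps $w^o+t\nabla P_k(w^o)$ to $w^o$. Theorem \ref{thm:local} below is a counterpart of that fact for a run of stochastic gradient steps. The use of Jensen's inequality at the server is also familiar; see, e.g., \cite{federage}. What we add is the placement of the path, which lets these ingredients prove \eqref{eq:target} without a drift lemma and without a variance calculation for the sampling of agents.

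\section{Algorithm Description}

At iteration $i$, the server draws a set $\Li$ of $L$ agents. A chosen agent $k$ runs $E_k$ epochs, and in epoch $e$ it draws a mini-batch $\B{k}{e}$ of $B_k$ samples. The \textit{normalized inclusion probabilities}
\begin{equation}
p_k\eqdef\frac{\mathbb{P}(k\in\Li)}{L},\qquad p_n^{(k)}\eqdef\frac{\mathbb{P}(n\in\B{k}{e})}{B_k}
\end{equation}
are positive, and they sum to one over $k$ and over $n$, respectively. Each set is drawn by a fixed rule, independently of the earlier draws. The rule is otherwise arbitrary.

We write the mini-batch gradient, the total step-size of agent $k$, and its step-size per epoch as
\begin{equation}
\g_{k,e}(w)\eqdef\frac1{B_k}\sum_{b\in\B{k}{e}}\frac{\nabla Q_k(w;x_{k,b})}{N_kp_b^{(k)}},
\qquad t_k\eqdef\frac{\mu}{Kp_k},
\qquad \mu_k\eqdef\frac{t_k}{E_k}.
\end{equation}
In this notation, an iteration of ISFedAvg \cite[Algorithm 1]{RVS} sets $\w_{k,0}=\w_{i-1}$ for $k\in\Li$ and computes
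\begin{align}
\w_{k,e}&=\w_{k,e-1}-\mu_k\,\g_{k,e}(\w_{k,e-1}),\qquad e=1,\ldots,E_k,\label{eq:local}\\
\w_i&=\frac1L\sum_{k\in\Li}\w_{k,E_k}.\label{eq:server}
\end{align}

One fact about sampling serves both levels. If a random set $\mathcal{S}$ has $m$ elements and $\mathbb{P}(n\in\mathcal{S})=mp_n$, then for fixed vectors $a_n$,
\begin{equation}\label{eq:sampling}
\E\,\frac1m\sum_{n\in\mathcal{S}}a_n=\sum_np_na_n,
\qquad
\E\Big\|\frac1m\sum_{n\in\mathcal{S}}a_n\Big\|^2\le\sum_np_n\|a_n\|^2 .
\end{equation}
The equality is linearity of expectation, as in \cite{HT}. The inequality follows from Jensen's inequality and the equality applied to the numbers $\|a_n\|^2$.

\section{Algorithm Convergence}

\subsection{Modeling Conditions}\label{sec:cond}

We need only part of the hypotheses of \cite{RVS}. Convexity of the individual losses and the bound $\xi$ will not be used.

\begin{assumption}\label{as}
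Every risk $P_k$ is $\nu$-strongly convex, and every loss has a $\delta$-Lipschitz gradient. That is, for all $w$ and $z$,
\begin{align}
&P_k(z)\ge P_k(w)+\nabla P_k(w)^\tran(z-w)+\frac\nu2\|z-w\|^2,\\
&\|\nabla Q_k(z;x_{k,n})-\nabla Q_k(w;x_{k,n})\|\le\delta\|z-w\|.
\end{align}
\qed
\end{assumption}

\noindent Let $h_k\eqdef\nabla P_k(w^o)$, so that $\sum_kh_k=0$ by \eqref{eq:prob}. The noise levels of \cite{RVS} are
\begin{align}
\sigma_{s,k}^2&\eqdef\frac{6}{E_kB_kN_k^2}\sum_{n=1}^{N_k}\frac{\|\nabla Q_k(w^o;x_{k,n})\|^2}{p_n^{(k)}},\\
\sigma_s^2&\eqdef\frac1{K^2}\sum_{k=1}^K\frac1{p_k}\left\{\sigma_{s,k}^2+\Big(3+\frac6{E_kB_k}\Big)\|h_k\|^2\right\},\label{eq:sigma}
\end{align}
and $\sigma_q^2\eqdef\frac1{2K}\sum_kE_k\sigma_{s,k}^2$. Applied to a mini-batch, \eqref{eq:sampling} shows that $\E\,\g_{k,e}(w)=\nabla P_k(w)$ for every fixed $w$, and that
\begin{align}
&\E\|\g_{k,e}(w)-\g_{k,e}(w^o)\|^2\le\delta_k^2\|w-w^o\|^2,
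\qquad\text{where }\ \delta_k^2\eqdef\frac{\delta^2}{N_k^2}\sum_{n=1}^{N_k}\frac1{p_n^{(k)}},\label{eq:lip}\\
&v_k\eqdef\E\|\g_{k,e}(w^o)-h_k\|^2\le\E\|\g_{k,e}(w^o)\|^2\le\frac{E_kB_k}{6}\,\sigma_{s,k}^2.\label{eq:var}
\end{align}
We take the step-size small enough that
\begin{equation}\label{eq:step}
0<\mu\le\min_k\frac{Kp_k\,\nu}{4\delta_k^2}.
\end{equation}
We have $\nu\le\delta$, and $\delta\le\delta_k$ by the Cauchy--Schwarz inequality. Hence \eqref{eq:step} gives $2\mu_k\delta_k^2\le\nu$ and $\nu t_k\le\delta t_k\le1/4$.

\subsection{Main Convergence Result}

We first follow a single agent through its epochs, and then average over the agents.

\begin{theorem}[\textbf{Mean-square-error of one agent after its epochs}]\label{thm:local}
Let Assumption \ref{as} and \eqref{eq:step} hold. Conditionally on $\w_{i-1}$ and $\Li$, every agent $k\in\Li$ satisfies
\begin{equation}\label{eq:agent}
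\E\|w^o-\w_{k,E_k}\|^2\le\frac{\|\we_{i-1}+t_kh_k\|^2}{1+\nu t_k}+t_k^2\Big(\frac{2v_k}{E_k}+\|h_k\|^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
Consider the reference path
\begin{equation}\label{eq:path}
z_e\eqdef w^o+(E_k-e)\,\mu_kh_k,\qquad e=0,\ldots,E_k,
\end{equation}
which runs from $w^o+t_kh_k$ to $w^o$. Fix an epoch $e$, condition on the earlier ones, and write $w=\w_{k,e-1}$ and $z=z_{e-1}$. By \eqref{eq:local},
\begin{equation}\label{eq:diff}
\w_{k,e}-z_e=(w-z)-\mu_k\big(\g_{k,e}(w)-h_k\big).
\end{equation}
By \eqref{eq:lip} and \eqref{eq:var}, the vector $\g_{k,e}(w)-h_k$ has second moment at most $2\delta_k^2\|w-w^o\|^2+2v_k$. Its mean is $\nabla F(w)$, where
\[
F(y)\eqdef P_k(y)-P_k(w^o)-h_k^\tran(y-w^o).
\]
By Assumption \ref{as}, the function $F$ is $\nu$-strongly convex and lies between $\frac\nu2\|y-w^o\|^2$ and $\frac\delta2\|y-w^o\|^2$. Since $\|z-w^o\|\le t_k\|h_k\|$, it follows that
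\begin{align*}
2\nabla F(w)^\tran(w-z)&\ge\nu\|w-z\|^2+2F(w)-2F(z)\\
&\ge\nu\|w-z\|^2+\nu\|w-w^o\|^2-\delta t_k^2\|h_k\|^2 .
\end{align*}
Squaring \eqref{eq:diff} and averaging over the mini-batch therefore gives
\[
\E\|\w_{k,e}-z_e\|^2\le(1-\mu_k\nu)\|w-z\|^2-\mu_k(\nu-2\mu_k\delta_k^2)\|w-w^o\|^2+2\mu_k^2v_k+\mu_k\delta t_k^2\|h_k\|^2 .
\]
We drop the second term, which is not positive, and iterate over the $E_k$ epochs:
\[
\E\|\w_{k,E_k}-w^o\|^2\le(1-\mu_k\nu)^{E_k}\|\w_{i-1}-z_0\|^2+\frac{2t_k^2v_k}{E_k}+\delta t_k^3\|h_k\|^2 .
\]
This implies \eqref{eq:agent}, because $z_0-\w_{i-1}=\we_{i-1}+t_kh_k$, $\delta t_k\le1$, and $(1-\mu_k\nu)^{E_k}\le\exp(-\nu t_k)\le1/(1+\nu t_k)$.
\end{proof}

\noindent The only first-order effect of the agent's bias in \eqref{eq:agent} is the offset $t_kh_k$. The product $p_kt_k=\mu/K$ is the same for all agents, so these offsets average to zero at the server.

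\begin{theorem}[\textbf{Mean-square-error convergence of ISFedAvg}]\label{thm:main}
Let Assumption \ref{as} and \eqref{eq:step} hold, and set $c\eqdef\max\{1,\max_kB_k/3\}$. Then, for all $i\ge0$,
\begin{equation}\label{eq:main}
\E\|\we_i\|^2\le\lambda^i\,\E\|\we_0\|^2+\frac{2c\,\mu}{\nu}\,\sigma_s^2,
\end{equation}
where
\begin{equation}
\lambda\eqdef1-\mu\nu+\frac{2\mu^2\nu^2}{K^2}\sum_{k=1}^K\frac1{p_k}\in\Big[0,\,1-\frac{\mu\nu}2\Big].
\end{equation}
\end{theorem}

\begin{proof}
Condition on $\w_{i-1}$ and write $a=\we_{i-1}$. The first term of \eqref{eq:agent} satisfies
\begin{align*}
\frac{\|a+t_kh_k\|^2}{1+\nu t_k}
&=(1-\nu t_k)\|a\|^2+2t_kh_k^\tran a+\frac{t_k^2\|h_k-\nu a\|^2}{1+\nu t_k}\\
&\le(1-\nu t_k+2\nu^2t_k^2)\|a\|^2+2t_kh_k^\tran a+2t_k^2\|h_k\|^2,
\end{align*}
where the equality is checked by clearing the denominator. By \eqref{eq:server} and Jensen's inequality, $\|\we_i\|^2\le\frac1L\sum_{k\in\Li}\|w^o-\w_{k,E_k}\|^2$. We apply Theorem \ref{thm:local} to each term and average over $\Li$ using \eqref{eq:sampling}:
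\begin{align}
\E\|\we_i\|^2
&\le\sum_{k=1}^Kp_k\left\{(1-\nu t_k+2\nu^2t_k^2)\|a\|^2+2t_kh_k^\tran a+t_k^2\Big(\frac{2v_k}{E_k}+3\|h_k\|^2\Big)\right\}\notag\\
&=\lambda\|a\|^2+\frac{\mu^2}{K^2}\sum_{k=1}^K\frac1{p_k}\Big(\frac{2v_k}{E_k}+3\|h_k\|^2\Big).\label{eq:round}
\end{align}
The last step uses $p_kt_k=\mu/K$ and $\sum_kh_k=0$. By \eqref{eq:var} we have $2v_k/E_k\le c\,\sigma_{s,k}^2$. Comparing with \eqref{eq:sigma} and removing the conditioning, we obtain
\[
\E\|\we_i\|^2\le\lambda\,\E\|\we_{i-1}\|^2+c\,\mu^2\sigma_s^2 .
\]
Finally, $\nu t_k\le1/4$ gives $0\le1-\nu t_k+2\nu^2t_k^2\le1-\nu t_k/2$, and averaging with the weights $p_k$ gives $0\le\lambda\le1-\mu\nu/2$. Summing the geometric series yields \eqref{eq:main}.
\end{proof}

\noindent This completes the proof of \eqref{eq:target}, whose terms in $\xi^2$ and $\sigma_q^2$ are nonnegative and turn out to be unnecessary. The version stated in \cite{RVSlong} follows for the same reason. Moreover, the coefficient of $\sigma_s^2$ in \eqref{eq:main} does not involve the probabilities. Choosing them to minimize $\sigma_s^2$, as proposed in \cite{RVS}, therefore minimizes the entire steady-state bound, as long as \eqref{eq:step} holds.

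\section{Importance Sampling: Effect of the Selection Rule}

This section is not needed for \eqref{eq:target}. It examines the constant $c$ for the two selection rules described in \cite{RVS}. For the first rule the constant can be removed. The second shows that a factor of the order of the batch size is unavoidable when only the inclusion probabilities are known.

\subsection{Sequential Draws}

Suppose that the samples of a mini-batch are drawn one at a time without replacement, in proportion to fixed positive sampling probabilities $\pi_n$. Variance bounds for such rules are a classical subject in survey sampling (see, e.g., \cite{gabler}), and we prove the one we need. For a random vector we write $\Var\bm{y}=\E\|\bm{y}-\E\bm{y}\|^2$.

\begin{theorem}[\textbf{Value of the constant under sequential draws}]
If the mini-batches are drawn sequentially, then Theorem \ref{thm:main} holds with $c=1$.
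\end{theorem}

\begin{proof}
Let $\bm{n}_1,\ldots,\bm{n}_B$ be sequential draws, let $a_n$ be fixed vectors, and put $\bm{y}=\sum_ja_{\bm{n}_j}$. We claim that
\begin{equation}\label{eq:seq}
\Var\bm{y}\le2\sum_{j=1}^B\E\|a_{\bm{n}_j}\|^2 .
\end{equation}
With $a_n=\nabla Q_k(w^o;x_{k,n})/(B_kN_kp_n^{(k)})$, the claim reads $v_k\le E_k\sigma_{s,k}^2/3$. Inserting this into \eqref{eq:round} proves the theorem.

We prove \eqref{eq:seq} by induction on $B$, the case $B=0$ being trivial. Given $\bm{n}_1$, the later draws are sequential draws from the other indices. By the law of total variance, it is then enough to show that $f(n)=\E[\bm{y}\mid\bm{n}_1=n]$ satisfies $\Var f(\bm{n}_1)\le2\sum_n\pi_n\|a_n\|^2$.

Sequential draws list the indices in the order of independent exponential variables with rates $\pi_n$ \cite{gordon}. Deleting $n$ from the full list thus leaves a sequential ordering of the other indices. Let $\mathcal{S}=\{\bm{n}_1,\ldots,\bm{n}_{B-1}\}$. The index $n$ and the first $B-1$ other indices form the set $\mathcal{S}\cup\{\bm{n}_B\}$ if $n\in\mathcal{S}$, and the set $\mathcal{S}\cup\{n\}$ otherwise. Hence
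\[
f(n)-\E\bm{y}=\E\big[(a_n-a_{\bm{n}_B})\,1\{n\notin\mathcal{S}\}\big].
\]
Given $\mathcal{S}$, the draw $\bm{n}_B$ equals $m\notin\mathcal{S}$ with probability $\pi_m/\bm{r}$, where $\bm{r}=\sum_{n\notin\mathcal{S}}\pi_n$. Jensen's inequality now gives
\[
\Var f(\bm{n}_1)\le\E\sum_{n,m\notin\mathcal{S}}\frac{\pi_n\pi_m}{\bm{r}}\|a_n-a_m\|^2
=2\,\E\Big[\sum_{n\notin\mathcal{S}}\pi_n\|a_n\|^2-\frac1{\bm{r}}\Big\|\sum_{n\notin\mathcal{S}}\pi_na_n\Big\|^2\Big],
\]
which is at most $2\sum_n\pi_n\|a_n\|^2$.
\end{proof}

\subsection{Progressive Totals}

The second rule lays the inclusion probabilities end to end as intervals. It draws $\bm{d}$ uniformly from $[0,1)$ and selects the samples whose intervals contain $\bm{d},\bm{d}+1,\ldots,\bm{d}+B-1$. We apply it to the data in their stored order, whereas the procedure of \cite{HR} shuffles them first.

Take one agent, one epoch, and $2B$ samples $x_n=(-1)^n$ with uniform probabilities and loss $\frac12(w-x_n)^2$. Then $\nu=\delta=1$, $w^o=0$, $\xi=0$ and $\sigma_s^2=6/B$. Every interval has length $1/2$, so the mini-batch consists of all the odd or all the even indices, with equal probability. The algorithm becomes $\w_i=(1-\mu)\w_{i-1}\pm\mu$ with independent fair signs, and for $0<\mu<1$,
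\begin{equation}
\lim_{i\to\infty}\E\|\we_i\|^2=\frac{\mu}{2-\mu}\ge\frac{B}{12}\,\mu\,\sigma_s^2 .
\end{equation}
For this rule, the constant multiplying $\mu\sigma_s^2$ in \eqref{eq:target} must therefore grow linearly with the batch size. The factor $c$ in \eqref{eq:main} has the correct order.

\section{Conclusion}

The convergence theorem for ISFedAvg follows from a one-step estimate along a reference path that ends at the global minimizer, together with an average over the agents. The proof uses the selection rules only through their inclusion probabilities, and it leaves $\sigma_s^2$ as the only noise level in the bound. Like the theorem of \cite{RVS}, the result concerns probabilities that are fixed in time, and it does not quantify the benefit of increasing the number $L$ of participating agents.

\end{document}
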